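\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of error estimates for penalty schemes\\ for impulse control quasi-variational inequalities}
\author{Claude}
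\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the penalty error estimates of Reisinger and Zhang for weakly coupled, possibly degenerate, Hamilton--Jacobi--Bellman quasi-variational inequalities (HJBQVIs) whose impulse costs are bounded below by a positive constant. We keep their assumptions and remove the factor $(\log\rho)^2$ from both of their bounds, where $\rho$ is the penalty parameter. The error is $O(\rho^{-1/2})$ if the coefficients are bounded and Lipschitz, the discount rate dominates the Lipschitz constants of the dynamics, and the intervention operator raises Lipschitz constants by at most a fixed amount. It is $O(\rho^{-1})$ under additional second-order conditions on the coefficients and the intervention operator, for a large enough discount rate. The proof uses no auxiliary equations. One maximum principle argument yields comparison and regularity uniformly in $\rho$, and a convex combination with a constant then turns the penalized solution into a subsolution of the HJBQVI.
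\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the accuracy of the penalty method for the system of HJBQVIs
\begin{equation}\label{eq:qvi}
\max\big\{H_i(x,u,Du_i,D^2u_i),\ u_i-\cM_iu_i\big\}=0,\qquad x\in\R^d,\ i\in\cI:=\{1,\dots,M\}.
\end{equation}
Here $u=(u_i)_{i\in\cI}$, each $H_i$ is a possibly degenerate second-order Bellman operator, and
\begin{equation}\label{eq:M}
(\cM_ig)(x)=\min_{z\in Z_i(x)}\{g(\Gamma_i(x,z))+K_i(x,z)\}.
\end{equation}
Such systems describe the value of controlling a regime-switching diffusion when the controller may also move the state from $x$ to $\Gamma_i(x,z)$ at a cost $K_i(x,z)\ge\kappa_0>0$. The penalty method (see, e.g., \cite{ABL,BL,RZ}) replaces \eqref{eq:qvi} by
\begin{equation}\label{eq:pen}
H_i(x,u^\rho,Du^\rho_i,D^2u^\rho_i)+\rho\,(u^\rho_i-\cM_iu^\rho_i)^+=0,\qquad x\in\R^d,\ i\in\cI.
\end{equation}

The main theorem of Reisinger and Zhang \cite[Theorem 4.10]{RZ} states that $0\le u^\rho-u\le C(\log\rho)^2\rho^{-1/2}$ for large $\rho$ under Lipschitz assumptions. Under further second-order assumptions and for a large discount rate, the upper bound becomes $C(\log\rho)^2\rho^{-1}$. Both sets of assumptions are listed in Section~\ref{sec:setting}.

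Their proof builds on \cite{BMZ,J}. It approximates \eqref{eq:qvi} by iterated optimal stopping and \eqref{eq:pen} by a second sequence of auxiliary equations. Both sequences are shown to converge, the first at a geometric rate. The Lipschitz and semiconcavity constants of the $n$th stopping problem are bounded by $O(n)$, the penalty errors of $n$ obstacle problems are added up, and $n$ is taken of order $\log\rho$. The same decomposition is used for discrete QVIs in \cite{RZ0}, where it also costs a logarithm, and for randomized impulse control in \cite{CDY}.

We shall work with \eqref{eq:qvi} and \eqref{eq:pen} alone, and obtain the bounds $C\rho^{-1/2}$ and $C\rho^{-1}$ under the same two sets of assumptions (Theorem~\ref{thm:main}). Apart from elementary facts, the only result we quote is the theorem on sums of \cite{CIL}.

Two difficulties stand in the way of a direct proof. The first, pointed out in \cite{RZ}, is that subtracting a constant from $u^\rho$ does not reduce the violation of the constraint $u_i\le\cM_iu_i$. A convex combination with a constant does reduce it, because it shrinks the increments of $u^\rho$ and leaves the costs unchanged. Hence the error is at most a multiple of the violation. The violation is easy to estimate once $u^\rho$ is known to be regular uniformly in $\rho$.

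This uniform regularity is the second difficulty. The assumptions allow each application of $\cM_i$ to add a constant $C_0$ to a Lipschitz or semiconcavity bound, so they do not make any such bound invariant. We let the bound grow with the value of the solution. To see why this helps, suppose formally that $g\ge1$ is bounded and $|Dg|\le Lg^\gamma$, where $0<\gamma<1$. If the best impulse at $x$ leads to $y$, then $\cM_ig(x)\ge g(y)+\kappa_0$, and for large $L$ one expects
\[
|D\cM_ig(x)|\le Lg(y)^\gamma+C_0\le L\big(g(y)+\kappa_0\big)^\gamma\le L\big(\cM_ig(x)\big)^\gamma .
\]
Thus the fixed cost pays for the loss of regularity. Proposition~\ref{prop:key} makes this rigorous. Its proof gives the comparison principle, Lipschitz continuity and semiconcavity for both equations at once.

Most of the ingredients are classical. Convex combinations with strict subsolutions are standard for QVIs \cite{HJ,KI}. They appear in the comparison proof of \cite[Proposition 3.1]{RZ}, as does our way of comparing two penalty terms. The bound on the violation is the mollification argument for obstacle problems in \cite{J} and \cite[Proposition 4.8]{RZ}. Our second-order test function is a many-point version of that of Ishii and Lions \cite{IL}, and the use of concave envelopes is in the spirit of \cite{ALL}. Gradient bounds that depend on the solution are familiar from Bernstein's method; see \cite{B} for a viscosity version. What we believe to be new is the use of such a bound to offset $C_0$ against $\kappa_0$, and the direct proof that results. We do not treat the extension to signed switching costs in \cite[Section 5]{RZ}.

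The paper is arranged as follows. Section~\ref{sec:setting} fixes the assumptions and the notion of solution. Section~\ref{sec:reg} proves comparison and regularity, and Section~\ref{sec:error} deduces the error estimates. Three elementary computations are carried out in Appendix~\ref{app}.

\section{HJBQVIs with positive costs and their penalization}\label{sec:setting}

In this section, we set out the assumptions of \cite{RZ} and the tool we need from viscosity solution theory. Vectors, matrices and their derivatives carry the Euclidean (Frobenius) norm $|\cdot|$. For a function $g$ on $\R^d$, we write $|g|_0$ for its supremum norm, $[g]_1$ for its Lipschitz constant, and $|g|_1=|g|_0+[g]_1$. A continuous $g$ is \emph{semiconcave} if, for some $C\ge0$,
\[
g(x+h)-2g(x)+g(x-h)\le C|h|^2,\qquad x,h\in\R^d,
\]
or equivalently if $g-\frac C2|\cdot|^2$ is concave. The least such $C$ is denoted by $[g]_{2,+}$.

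The Bellman operator is $H_i=\sup_{\alpha\in\cA_i}\cL^\alpha_i$, where
\[
\cL^\alpha_i(x,s,q,X)=-\tfrac12\tr\big[\sigma^\alpha_i(x)^TX\sigma^\alpha_i(x)\big]-b^\alpha_i(x)\cdot q+c^\alpha_i(x)s_i-\sum_{j\ne i}d^\alpha_{ij}(x)s_j-\ell^\alpha_i(x)
\]
and $\sigma_i^\alpha(x)\in\R^{d\times d'}$. The following conditions are numbered as in \cite{RZ}. Each is required for all $i\in\cI$, $j\ne i$ and $\alpha\in\cA_i$, with a common constant $C_0$.

\begin{itemize}
\item[(H.1)] The set $\cA_i$ is nonempty and compact. The functions $\sigma^\alpha_i,b^\alpha_i,c^\alpha_i,d^\alpha_{ij},\ell^\alpha_i$ are continuous in $(\alpha,x)$ and have $|\cdot|_1$ norm at most $C_0$. Also $d^\alpha_{ij}\ge0$ and $c^\alpha_i-\sum_{j\ne i}d^\alpha_{ij}\ge\lambda_0$ for a constant $\lambda_0>0$.
\item[(H.2)] The sets $Z_i(x)$ are nonempty compact subsets of a metric space and depend continuously on $x$ in the Hausdorff metric. The maps $\Gamma_i,K_i$ are continuous, and $K_i\ge\kappa_0$ for a constant $\kappa_0>0$.
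\item[(H.3)] $\lambda_0>\sup_{\alpha,i}\big([\sigma^\alpha_i]_1^2+[b^\alpha_i]_1\big)$.
\item[(H.4)] The functions $\sigma^\alpha_i,b^\alpha_i,c^\alpha_i,d^\alpha_{ij}$ are $C^1$ in $x$, their derivatives have $|\cdot|_1$ norm at most $C_0$, and $[\ell^\alpha_i]_{2,+}\le C_0$.
\item[(H.5)] $[\cM_ig]_1\le[g]_1+C_0$ for every bounded Lipschitz function $g$.
\item[(H.6)] $[\cM_ig]_{2,+}\le[g]_{2,+}+C_0$ for every bounded semiconcave function $g$.
\end{itemize}

The first-order estimate in \cite{RZ} also asks that $\lambda_0$ be sufficiently large, without naming a threshold. For us it is enough that
\begin{equation}\label{eq:large}
2\lambda_0>6C_1+7C_1^2,\qquad\text{where } C_1:=\sup_{\alpha,i}\max\big(|D\sigma^\alpha_i|_1,|Db^\alpha_i|_1\big).
\end{equation}
We refer to the two sets of assumptions as
\[
\textbf{Case 1:}\ \text{(H.1)--(H.3) and (H.5)};\qquad\qquad
\textbf{Case 2:}\ \text{(H.1)--(H.6) and \eqref{eq:large}}.
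\]
To treat both equations together, we agree that \eqref{eq:pen} with $\rho=\infty$ means \eqref{eq:qvi}.

\begin{Definition}[Viscosity solution]
Let $\rho\in(0,\infty]$. A bounded continuous function $v=(v_i)_{i\in\cI}$ is a subsolution (resp.\ supersolution) of \eqref{eq:pen} if the following holds. Whenever $\varphi$ is $C^2$ and $v_i-\varphi$ has a local maximum (resp.\ minimum) at $x$, the left-hand side of the $i$th equation for $v$, with $Dv_i,D^2v_i$ replaced by $D\varphi,D^2\varphi$, is $\le0$ (resp.\ $\ge0$) at $x$. A solution is a function with both properties.
\end{Definition}

By (H.1), $H_i$ is continuous. By (H.2), so is $\cM_iv_i$, being the minimum of a continuous function over continuously varying compact sets. The defining inequalities therefore extend to the closed semijets $\bar J^{2,+}v_i(x)$ and $\bar J^{2,-}v_i(x)$, respectively (see \cite[Section 2]{CIL}). We use the theorem on sums in the following form.

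\begin{Lemma}[{\cite[Theorem 3.2]{CIL}}]\label{lem:sums}
Let $g_0,\dots,g_k$ be continuous on $\R^d$ and let $\phi$ be $C^2$ on $(\R^d)^{k+1}$. Suppose that $\sum_{n=0}^kg_n(x_n)-\phi(x_0,\dots,x_k)$ has a maximum at $\hat\bx=(\hat x_0,\dots,\hat x_k)$. Then for every $\eps>0$ there are symmetric matrices $Y_0,\dots,Y_k$ with
\[
(D_{x_n}\phi(\hat\bx),Y_n)\in\bar J^{2,+}g_n(\hat x_n),\qquad \diag(Y_0,\dots,Y_k)\le D^2\phi(\hat\bx)+\eps I.
\]
\end{Lemma}

\section{Comparison and regularity for penalized equations}\label{sec:reg}

In this section, we bound averages of a subsolution by the value of a supersolution at another point, uniformly in $\rho\in(0,\infty]$. We first introduce notation that covers Cases 1 and 2 together.

A \emph{configuration} consists of weights $\pi_1,\dots,\pi_k>0$ with sum one and points $\bx=(x_0,x_1,\dots,x_k)\in(\R^d)^{k+1}$. Given a configuration, put
\[
\av{g}=\sum_{n=1}^k\pi_ng(x_n),\qquad \xi_n=x_n-x_0,\qquad \bar\xi=\sum_{n=1}^k\pi_n\xi_n,\qquad V=\sum_{n=1}^k\pi_n|\xi_n|^2 .
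\]
The admissible values of $k$, the size $r$ of a configuration, and a measure $N$ of regularity are as follows:
\[
\begin{array}{llll}
\text{Case 1:}\quad& k=1,\quad& r=|x_1-x_0|,& N(g)=[g]_1;\\[3pt]
\text{Case 2:}& k\ge1,& r=(|\bar\xi|^2+V^2)^{1/2},\quad& N(g)=[g]_1+\tfrac12[g]_{2,+}.
\end{array}
\]
For fixed weights, $r^2$ is a polynomial in $\bx$.

Given $i$ and $\alpha$, let $\Sigma$ be the $(k+1)d\times d'$ matrix obtained by stacking $\sigma^\alpha_i(x_0),\dots,\sigma^\alpha_i(x_k)$, and set
\[
\cG\phi=\tfrac12\tr[\Sigma^TD^2\phi\,\Sigma]+\sum_{n=0}^kb^\alpha_i(x_n)\cdot D_{x_n}\phi .
\]
This is the generator of $k+1$ copies of the diffusion driven by the same noise. It obeys the chain rule
\begin{equation}\label{eq:chain}
\cG(F(\phi))=F'(\phi)\,\cG\phi+\tfrac12F''(\phi)\,|\Sigma^TD\phi|^2 .
\end{equation}
The next lemma does not involve solutions of the equations. It is verified in Appendix~\ref{app}.

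\begin{Lemma}\label{lem:calc}
In either case, the following hold for all admissible configurations.
\begin{itemize}
\item[(1)] $\av g-g(x_0)\le N(g)\,r$ whenever $N(g)<\infty$.
\item[(2)] If $g$ is one of the coefficients $c^\alpha_i,d^\alpha_{ij}$, then $|\av{gf}-g(x_0)\av f|$ is at most $C_0|f|_0\,r$ in Case 1 and at most $C_0|f|_1\,r$ in Case 2.
\item[(3)] $\cG(r^2)\le\beta r^2$ for a constant $\beta\in[0,2\lambda_0)$ independent of $i$, $\alpha$ and the configuration.
\end{itemize}
\end{Lemma}

We now come to the key estimate.

\begin{Proposition}\label{prop:key}
Assume Case 1 or Case 2, and let $\rho\in(0,\infty]$. Let $v$ be a subsolution and $w$ a supersolution of \eqref{eq:pen} with $|v_i|_0,|w_i|_0\le R$ for all $i$. In Case 2, assume also that $[v_i]_1\le R$ for all $i$. Then there is a constant $C$, depending on $R$ and the data but not on $\rho$, such that
\[
\av{v_i}\le w_i(x_0)+Cr
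\]
for all $i\in\cI$ and all admissible configurations.
\end{Proposition}

\begin{proof}
Adding a constant $t$ to all components of $v$ and $w$, and $t(c^\alpha_i-\sum_{j\ne i}d^\alpha_{ij})$ to $\ell^\alpha_i$, preserves the sub- and supersolution properties. It also preserves the assumptions, with larger $R$ and $C_0$. Taking $t=\max(R+1,C_0/\lambda_0)$, we may thus assume $w_i\ge1$ and $\ell^\alpha_i\ge0$.

Fix $p\in(1,2]$ with $p\beta<2\lambda_0$, put $\gamma=1-1/p$, and choose $L$ so large that
\begin{equation}\label{eq:L}
L\big((R+\kappa_0)^\gamma-R^\gamma\big)\ge R+2C_0,\qquad
L\Big(\frac{\lambda_0}p-\frac\beta2\Big)\ge C_2:=2C_0(MR+1).
\end{equation}
For $\tau>0$, define
\[
\Phi[f,g]=\av f-(1+\tau)g(x_0)-Lg(x_0)^\gamma r,\qquad m=\sup\Phi[v_i,w_i]\le R,
\]
where the supremum is over all $i$ and all admissible configurations. It suffices to prove $m\le0$, since letting $\tau\to0$ then gives the claim with $C=LR^\gamma$.

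\medskip\noindent\emph{Step 1: an intervention lowers $\Phi$.} We show that, for every $i$ and every admissible configuration,
\begin{equation}\label{eq:gain}
\Phi[\cM_iv_i,\cM_iw_i]\le m-\tau\kappa_0 .
\end{equation}
Choose $z\in Z_i(x_0)$ such that $\cM_iw_i(x_0)=w_i(y)+K$, where $y=\Gamma_i(x_0,z)$ and $K=K_i(x_0,z)$. Put $S=Lw_i(y)^\gamma$ and
\[
f(x)=\begin{cases}
\sup_{\zeta\in\R^d}\,\{v_i(x+\zeta)-S|\zeta|\}&\text{in Case 1},\\[3pt]
\sup\,\sum_n\nu_n\{v_i(x+\zeta_n)-S|\zeta_n|^2\}&\text{in Case 2}.
\end{cases}
\]
The second supremum is over finite families with $\nu_n>0$, $\sum_n\nu_n=1$ and $\sum_n\nu_n\zeta_n=0$. In both cases, each competitor equals $\av{v_i}-Sr$ for a configuration whose zeroth point is $x$. The definition of $m$ and the choice $\zeta=0$ therefore give
\[
f(y)\le m+(1+\tau)w_i(y),\qquad v_i\le f\le R .
\]

In Case 1, $[f]_1\le S$ by the triangle inequality. In Case 2, $[f]_1\le R$, since $f$ is a supremum of $R$-Lipschitz functions. Moreover, the identity $\sum_n\nu_n|x+\zeta_n|^2=|x|^2+\sum_n\nu_n|\zeta_n|^2$ shows that $f-S|\cdot|^2$ is the concave envelope of $v_i-S|\cdot|^2$, so $[f]_{2,+}\le2S$. Thus $N(f)\le S+R$ in either case. Using (H.5), and (H.6) in Case 2, we get
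\[
N(\cM_if)\le S+R+2C_0\le L\big(w_i(y)+\kappa_0\big)^\gamma\le L\big(\cM_iw_i(x_0)\big)^\gamma .
\]
The middle inequality follows from \eqref{eq:L}, because $w_i(y)\le R$ and $(t+\kappa_0)^\gamma-t^\gamma$ decreases in $t$. Since $\cM_iv_i\le\cM_if$, Lemma~\ref{lem:calc}(1) yields
\[
\av{\cM_iv_i}-L\big(\cM_iw_i(x_0)\big)^\gamma r\le\cM_if(x_0)\le f(y)+K\le m+(1+\tau)\cM_iw_i(x_0)-\tau K .
\]
As $K\ge\kappa_0$, this proves \eqref{eq:gain}.

\medskip\noindent\emph{Step 2: a smooth test function.} Suppose that $m>0$, and pick $m'$ with $(m-\tau\kappa_0)^+<m'<m$. Choose a configuration at which some $\Phi[v_j,w_j]$ exceeds $m'$, and keep its $k$ and its weights fixed from now on. For $\eps>0$, let $r_\eps=(r^2+\eps^2)^{1/2}$ and $\chi(\bx)=\sum_{n=0}^k(1+|x_n|^2)^{1/2}$. The function
\[
(j,\bx)\mapsto\av{v_j}-(1+\tau)w_j(x_0)-Lw_j(x_0)^\gamma r_\eps-\eps\chi
\]
attains its maximum $m_\eps$ at some $(i,\hat\bx)$, and $m_\eps>m'$ for small $\eps$.

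Put $\hat t=w_i(\hat x_0)$, $\hat s=r_\eps(\hat\bx)$ and $T=L\hat t^{\gamma}\hat s>0$. Since $\gamma+1/p=1$, Young's inequality gives
\begin{equation}\label{eq:young}
Lt^\gamma s\le\delta t+As^p\quad\text{for all } t,s\ge0,\qquad\text{where }\ \delta=\frac{\gamma T}{\hat t},\quad A=\frac{T}{p\,\hat s^{p}},
\end{equation}
with equality at $(\hat t,\hat s)$. Set $\theta=1+\tau+\delta$ and $\phi=Ar_\eps^p+\eps\chi$. By \eqref{eq:young}, the function
\begin{equation}\label{eq:lin}
(j,\bx)\mapsto\av{v_j}-\theta w_j(x_0)-\phi(\bx)
\end{equation}
also has maximum $m_\eps$, attained at $(i,\hat\bx)$. In the rest of the proof, $\av{\cdot}$, $r$, $\phi$ and the derivatives of $\phi$ are evaluated at $\hat\bx$. The constants in $O(\eps)$ depend only on $k$ and the data.

The map $t\mapsto(t+\eps^2)^{p/2}$ is increasing and concave, and $\cG\chi$ is bounded. Hence \eqref{eq:chain} and Lemma~\ref{lem:calc}(3) give, for every $\alpha$,
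\begin{equation}\label{eq:Gphi}
\cG\phi\le\frac{p\beta}2A\hat s^{p}+O(\eps)=\frac\beta2\,T+O(\eps).
\end{equation}
Let $\Delta_j=\av{v_j}-\theta w_j(\hat x_0)$. Maximality in \eqref{eq:lin} gives $\Delta_j\le\Delta_i$ for all $j$, and $\Delta_i=m_\eps+\phi\ge m'+T/p>0$. So, by (H.1),
\begin{equation}\label{eq:zero}
c^\alpha_i(\hat x_0)\Delta_i-\sum_{j\ne i}d^\alpha_{ij}(\hat x_0)\Delta_j\ge\lambda_0\Big(m'+\frac Tp\Big).
\end{equation}

\medskip\noindent\emph{Step 3: the Bellman terms.} Apply Lemma~\ref{lem:sums} to \eqref{eq:lin} with $j=i$. We obtain $(q_0,X_0)\in\bar J^{2,-}w_i(\hat x_0)$ and $(q_n,X_n)\in\bar J^{2,+}v_i(\hat x_n)$, $1\le n\le k$, with
\[
(-\theta q_0,\pi_1q_1,\dots,\pi_kq_k)=D\phi,\qquad
\diag(-\theta X_0,\pi_1X_1,\dots,\pi_kX_k)\le D^2\phi+\eps I.
\]
For $\alpha\in\cA_i$, consider
\[
Q^\alpha=\sum_{n=1}^k\pi_n\cL^\alpha_i(\hat x_n,v(\hat x_n),q_n,X_n)-\theta\,\cL^\alpha_i(\hat x_0,w(\hat x_0),q_0,X_0).
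\]
Multiplying the matrix inequality by $\Sigma^T$ and $\Sigma$ and taking traces, we see that the terms containing $\sigma$ and $b$ add up to at least $-\cG\phi-O(\eps)$. By Lemma~\ref{lem:calc}(2), the terms containing $c$ and $d$ add up to the left-hand side of \eqref{eq:zero}, with an error of at most $2MC_0Rr$. The remaining terms are $\theta\ell^\alpha_i(\hat x_0)-\av{\ell^\alpha_i}$. They are at least $-2C_0r$ by Lemma~\ref{lem:calc}(1), since $\theta\ge1$ and $\ell^\alpha_i\ge0$. Combining these bounds with \eqref{eq:Gphi}, \eqref{eq:zero}, $T\ge Lr$ and \eqref{eq:L}, we find
\[
Q^\alpha\ge\lambda_0m'+\Big(\frac{\lambda_0}p-\frac\beta2\Big)T-C_2r-O(\eps)\ge\lambda_0m'-O(\eps).
\]
Fix $\eps$ so small that the right-hand side is positive. As the bound is uniform in $\alpha$,
\begin{equation}\label{eq:order}
\sum_{n=1}^k\pi_nH_i(\hat x_n,v(\hat x_n),q_n,X_n)>\theta\,H_i(\hat x_0,w(\hat x_0),q_0,X_0).
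\end{equation}

\medskip\noindent\emph{Step 4: the obstacle terms.} We claim that
\begin{equation}\label{eq:obst}
\av{v_i-\cM_iv_i}\le\theta\,(w_i-\cM_iw_i)(\hat x_0).
\end{equation}
If $\rho<\infty$, then \eqref{eq:order} and the viscosity inequalities give
\[
0\le\av{(v_i-\cM_iv_i)^+}<\theta\,(w_i-\cM_iw_i)^+(\hat x_0),
\]
which implies \eqref{eq:obst}. If $\rho=\infty$, the left-hand sides of \eqref{eq:order} and \eqref{eq:obst} are nonpositive because $v$ is a subsolution. The right-hand side of \eqref{eq:order} is then negative, so that of \eqref{eq:obst} is nonnegative because $w$ is a supersolution. This proves the claim.

Finally, \eqref{eq:obst}, \eqref{eq:young} and \eqref{eq:gain} give, in this order,
\[
m_\eps=\av{v_i}-\theta w_i(\hat x_0)-\phi\le\av{\cM_iv_i}-\theta\,\cM_iw_i(\hat x_0)-Ar^p\le\Phi[\cM_iv_i,\cM_iw_i]\le m-\tau\kappa_0 .
\]
This contradicts $m_\eps>m'$. Hence $m\le0$.
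\end{proof}

Particular configurations now give all the properties of the two equations that we need. Put $R_0=C_0/\lambda_0$.

\begin{Corollary}\label{cor:reg}
Let $\rho\in(0,\infty]$. In Case 1, every subsolution of \eqref{eq:pen} lies below every supersolution, and a solution $u^\rho$ satisfies $|u^\rho_i|_0\le R_0$ and $[u^\rho_i]_1\le C$. In Case 2, also $[u^\rho_i]_{2,+}\le C$. The constant $C$ does not depend on $\rho$.
\end{Corollary}

\begin{proof}
Comparison is Case 1 of Proposition~\ref{prop:key} with $x_1=x_0$. By (H.1) and $K_i>0$, the constants $-R_0$ and $R_0$ are a subsolution and a supersolution, so $|u^\rho_i|_0\le R_0$. Case 1 of the proposition with $v=w=u^\rho$ then gives the Lipschitz bound. The assumptions of Case 2 include those of Case 1, so this bound allows us to apply Case 2 of the proposition with $v=w=u^\rho$. Taking $\pi_1=\pi_2=\frac12$, $x_1=x_0+h$ and $x_2=x_0-h$, for which $r=|h|^2$, gives the semiconcavity bound.
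\end{proof}

\section{Error estimates for the penalty scheme}\label{sec:error}

In this section, $u$ solves \eqref{eq:qvi}, $u^\rho$ solves \eqref{eq:pen} with $1\le\rho<\infty$, and $C$ denotes constants that depend only on the data. We measure the violation of the constraint by
\[
E_\rho=\max_{i\in\cI}\big|(u^\rho_i-\cM_iu^\rho_i)^+\big|_0\le2R_0 .
\]
The first lemma shows that this quantity controls the error.

\begin{Lemma}\label{lem:reduce}
In Case 1, and hence also in Case 2, $0\le u^\rho_i-u_i\le2R_0E_\rho/\kappa_0$ for all $i\in\cI$.
\end{Lemma}

\begin{proof}
A subsolution of \eqref{eq:qvi} is a subsolution of \eqref{eq:pen}, so $u\le u^\rho$ by Corollary~\ref{cor:reg}.

Let $\mu=E_\rho/(E_\rho+\kappa_0)$ and $v_i=(1-\mu)u^\rho_i-\mu R_0$. Both $u^\rho$ and the constant $-R_0$ satisfy $H_i\le0$, and $H_i$ is convex in $(s,q,X)$. Dividing test functions by $1-\mu$, we see that $v$ also satisfies $H_i\le0$ in the viscosity sense. Moreover, $(1-\mu)E_\rho=\mu\kappa_0$, so for all $x\in\R^d$ and $z\in Z_i(x)$,
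\[
v_i(x)-v_i(\Gamma_i(x,z))\le(1-\mu)\big(K_i(x,z)+E_\rho\big)=(1-\mu)K_i(x,z)+\mu\kappa_0\le K_i(x,z).
\]
That is, $v_i\le\cM_iv_i$. Thus $v$ is a subsolution of \eqref{eq:qvi}, and $v\le u$ by Corollary~\ref{cor:reg}. It follows that $u^\rho_i-u_i\le\mu(u^\rho_i+R_0)\le2R_0E_\rho/\kappa_0$.
\end{proof}

The second lemma estimates the violation by using the mollified obstacle as a test function, as in \cite{J}.

\begin{Lemma}\label{lem:viol}
We have $E_\rho\le C\rho^{-1/2}$ in Case 1 and $E_\rho\le C\rho^{-1}$ in Case 2.
\end{Lemma}

\begin{proof}
Fix $i$ and let $\Psi=\cM_iu^\rho_i$, which is bounded below. Corollary~\ref{cor:reg} and (H.5) give $[\Psi]_1\le C$. In Case 2, (H.6) also gives $[\Psi]_{2,+}\le C$. The standard mollification $\Psi_h$ of $\Psi$ at scale $h\in(0,1]$ therefore satisfies
\[
|\Psi_h-\Psi|_0\le Ch,\qquad|D\Psi_h|_0\le C,\qquad D^2\Psi_h\le C\Lambda_hI,
\]
where $\Lambda_h=1/h$ in Case 1 and $\Lambda_h=1$ in Case 2.

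For $\eps\in(0,1]$, let $\varphi(x)=\Psi_h(x)+\eps(1+|x|^2)^{1/2}$. Then $u^\rho_i-\varphi$ attains its maximum at some $\hat x$. The subsolution property and the boundedness of $u^\rho$ and of the coefficients give
\[
\rho\,(u^\rho_i-\Psi)(\hat x)\le-H_i\big(\hat x,u^\rho(\hat x),D\varphi(\hat x),D^2\varphi(\hat x)\big)\le C\Lambda_h .
\]
Since $(u^\rho_i-\varphi)(x)\le(u^\rho_i-\varphi)(\hat x)$ for every $x$,
\[
(u^\rho_i-\Psi)(x)\le C\Lambda_h/\rho+Ch+\eps(1+|x|^2)^{1/2}.
\]
Let $\eps\to0$. Then take $h=\rho^{-1/2}$ in Case 1 and $h=\rho^{-1}$ in Case 2.
\end{proof}

The main result follows at once.

\begin{Theorem}\label{thm:main}
Let $u$ solve the HJBQVI \eqref{eq:qvi}, and let $u^\rho$ solve the penalized equation \eqref{eq:pen} with $1\le\rho<\infty$. If (H.1)--(H.3) and (H.5) hold, then
\[
0\le u^\rho_i(x)-u_i(x)\le C\rho^{-1/2},\qquad x\in\R^d,\ i\in\cI .
\]
If in addition (H.4) and (H.6) hold and $\lambda_0$ satisfies \eqref{eq:large}, then
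\[
0\le u^\rho_i(x)-u_i(x)\le C\rho^{-1},\qquad x\in\R^d,\ i\in\cI .
\]
In both estimates, $C$ is independent of $\rho$.
\end{Theorem}

\begin{proof}
Combine Lemmas~\ref{lem:reduce} and~\ref{lem:viol}.
\end{proof}

\begin{Remark}
Since $(\log\rho)^2\ge1$ for $\rho\ge e$, Theorem~\ref{thm:main} contains both parts of \cite[Theorem 4.10]{RZ}. The rate $\rho^{-1}$ in the second part cannot be improved. Indeed, take $d=M=1$, $\sigma=b=0$, $c=1$, $\ell(x)=2\sin^2x$ and $\cM g=g(0)+1$. Then the assumptions of Case 2 hold, $u=\min(\ell,1)$, and $u^\rho=u+(\ell-1)^+/(1+\rho)$.
\end{Remark}

\section{Conclusions}

Under the assumptions of \cite[Theorem 4.10]{RZ}, we have proved the half-order and first-order penalty error estimates without iterated optimal stopping and without logarithmic factors. The lower bound $\kappa_0$ on the impulse costs plays two roles. It compensates for the regularity lost in an intervention, which makes the penalized solutions regular uniformly in $\rho$. It also allows a small violation of the constraint to be repaired by an equally small change in the solution.

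\appendix
\section{Proof of Lemma \ref{lem:calc}}\label{app}

We drop the indices $i$ and $\alpha$. In Case 1, parts (1) and (2) are immediate from the Lipschitz bounds. In both cases, direct differentiation gives
\begin{equation}\label{eq:xi}
\cG(|\xi_n|^2)=2\xi_n\cdot\big(b(x_n)-b(x_0)\big)+|\sigma(x_n)-\sigma(x_0)|^2\le\big(2[b]_1+[\sigma]_1^2\big)|\xi_n|^2 .
\end{equation}
So part (3) holds in Case 1 with $\beta=\sup_{\alpha,i}(2[b]_1+[\sigma]_1^2)$, which is less than $2\lambda_0$ by (H.3).

We turn to Case 2, where $|\bar\xi|\le r$ and $V\le r$.

\medskip\noindent(1) Jensen's inequality for the concave function $\xi\mapsto g(x_0+\xi)-\frac12[g]_{2,+}|\xi|^2$ gives
\[
\av g\le g(x_0+\bar\xi)+\tfrac12[g]_{2,+}V\le g(x_0)+N(g)\,r .
\]

\noindent(2) For each of the coefficients $g=\sigma,b,c,d_{ij}$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
|\av g-g(x_0)|\le|Dg|_0|\bar\xi|+\tfrac12[Dg]_1V\le|Dg|_1\,r .
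\end{equation}
For $g=c$ or $g=d_{ij}$, write
\[
\av{gf}-g(x_0)\av f=f(x_0)\big(\av g-g(x_0)\big)+\sum_{n=1}^k\pi_n\big(g(x_n)-g(x_0)\big)\big(f(x_n)-f(x_0)\big).
\]
The modulus of the right-hand side is at most $C_0|f|_0\,r+C_0[f]_1V\le C_0|f|_1\,r$.

\medskip\noindent(3) By \eqref{eq:taylor},
\[
\cG(|\bar\xi|^2)=2\bar\xi\cdot\big(\av b-b(x_0)\big)+|\av\sigma-\sigma(x_0)|^2\le(2C_1+C_1^2)\,r^2 .
\]
By \eqref{eq:xi}, $\cG V\le(2C_1+C_1^2)V$. In addition,
\[
|\Sigma^TDV|=2\,\Big|\sum_{n=1}^k\pi_n\big(\sigma(x_n)-\sigma(x_0)\big)^T\xi_n\Big|\le2C_1V .
\]
Hence \eqref{eq:chain} gives $\cG(V^2)=2V\cG V+|\Sigma^TDV|^2\le(4C_1+6C_1^2)\,r^2$. Adding the two bounds proves (3) with $\beta=6C_1+7C_1^2$, which is less than $2\lambda_0$ by \eqref{eq:large}. \qed

\end{document}
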